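# Markov Chains Regenerate at Their Average-Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average-mixing time discounts bad starting states, and so appears to carry far less information than the worst-case mixing time. We show that it nevertheless governs regeneration. Every stationary Markov chain can be split so that its β-mixing coefficients and the tail of its regeneration time control each other, with universal constants and at every rate of convergence. This has three consequences. Geometric ergodicity has a single time scale, whether measured by average mixing, drift and minorization, contraction in a weighted norm, or finitary coding. The average-mixing times of reversible chains are, up to constants, exactly the sums of a concave and a convex function of $\log(1/\xi)$. Finally, for every prescribed average-mixing time, we determine the trajectory length needed to estimate a mean with high confidence.

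## 1 Introduction

The worst-case mixing time $t_{\rm mix}$ owes its usefulness to the structure behind it. Once a chain has had a chance to forget its past, it gets another chance, wherever it is. A single number therefore controls convergence at every precision, regeneration and concentration.

Wolfer and Alquier (2024) argued that this number is too pessimistic. They proposed to work with the average-mixing time of Münch and Salez (2023),

$$t^\sharp(\xi)=\min\{t\ge1:\beta(t)\le\xi\},\qquad \beta(t)=\int\pi(dx)\,\|P^t(x,\cdot)-\pi\|_{\rm TV}.$$

It is finite for every ergodic countable chain and can be arbitrarily smaller than $t_{\rm mix}$. The structure, however, seems to be lost. A failed attempt to forget the past may leave the chain in one of the states that the average discounts, and $\beta$ is not sub-multiplicative. Their deviation bounds accordingly treat the chain as a general mixing process. They require a parametric envelope for $\beta$, and lose logarithmic or polynomial factors.

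In this paper we recover the structure from $t^\sharp$ alone.

### 1.1 Related work

#### 1.1.1 Regeneration and drift

Splitting is due to Nummelin (1978) and Athreya and Ney (1978). For uniformly ergodic chains, Aldous, Lovász and Winkler (1997) proved that many mixing parameters agree up to universal constants. Beyond uniform ergodicity, the equivalences we know of are qualitative. Exponential β-mixing is equivalent to geometric ergodicity and to a drift condition (Nummelin and Tuominen, 1982; Meyn and Tweedie, 2009). Slower mixing rates correspond to moments of regeneration times (Bolthausen, 1980; Rio, 2017, Chapter 9). The constants in these results depend on a small set of the particular chain.

Explicit bounds are available in the direction from drift and minorization to mixing (Hairer and Mattingly, 2011), and Qin and Hobert (2021) showed that single-step bounds of this type can be very conservative. Angel and Spinka (2021) coded countable chains with exponential return times from i.i.d. variables, again with chain-dependent constants.

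#### 1.1.2 Mixing rates and concentration

Mixing rates of general stationary sequences are essentially arbitrary (Kesten and O'Brien, 1976). Bradley (2024) realized log-convex rates by reversible chains.

McDiarmid's inequality holds with a constant proportional to $t_{\rm mix}$ (Paulin, 2015). It also holds under geometric ergodicity (Dedecker and Gouëzel, 2015), with a constant depending on a small set and its return times (Havet et al., 2020). From an exponential mixing rate alone, Merlevède, Peligrad and Rio (2009) bound sums with a loss of $\log n\log\log n$. For polynomial rates, see Rio (2017) and Dedecker, Gouëzel and Merlevède (2018). Banerjee and Alquier (2026) derive learning bounds from assumptions on regeneration times. The cost of estimating $t^\sharp$ itself is studied by Wolfer and Alquier (2024) and Judd and Esposito (2026).

### 1.2 Main contributions

#### 1.2.1 Average mixing is equivalent to regeneration

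Our main result is Theorem 2.1. If $\beta(s)$ is small, the chain regenerates in $2s$ steps with probability at least $1-4\beta(s)$. The waiting time for a regeneration is dominated by a geometric sum of variables whose tails are given by the mixing coefficients, and a converse holds in the same form. Neither reversibility nor any regularity of the rate is assumed.

In the exponential case we obtain a converse to Harris' theorem with universal constants (Theorem 2.2). In particular, $t_{\rm mix}$ can be replaced in McDiarmid's inequality by $\sup_{\xi\le 1/e} t^\sharp(\xi)/\log(1/\xi)$, with no logarithmic loss.

#### 1.2.2 What replaces sub-multiplicativity

For a reversible chain, $q\mapsto t^\sharp(e^{-q})$ is comparable to a concave function plus a convex function, and every such sum occurs (Theorem 3.1). Without reversibility, monotonicity is the only constraint.

#### 1.2.3 Optimal trajectory lengths

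For an arbitrary bound on $t^\sharp$, we give matching upper and lower bounds on the trajectory length required by the sample mean and by the best estimator (Theorem 4.1). The two can differ by a polynomial factor.

### 1.3 Notation and setting

Throughout, $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space $\mathcal X$, with kernel $P$ and marginal $\pi$, such that $\beta(t)\to0$. Note that $\beta(t)$ is the total variation distance between the law of $(X_0,X_t)$ and $\pi\otimes\pi$. We also use

$$\alpha(t)=\sup\{|\operatorname{Cov}(f(X_0),g(X_t))|:\ f,g\colon\mathcal X\to[0,1]\}\le\beta(t).$$

Both sequences are nonincreasing. For $0\le\delta\le1/e$, set

$$\tau^\sharp(\delta)=\sup_{\delta\le\xi\le1/e,\ \xi>0}\frac{t^\sharp(\xi)}{\log(1/\xi)},\qquad \tau^\sharp=\tau^\sharp(0).$$

Thus $\tau^\sharp(\delta)$ is the best exponential time scale valid down to precision $\delta$:

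$$q\ge1,\quad t\ge q\,\tau^\sharp(\delta)\quad\Longrightarrow\quad\beta(t)\le\max\{e^{-q},\delta\}.\tag{1}$$

It is finite for $\delta>0$, and $1\le\tau^\sharp\le3t_{\rm mix}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 1.4 Outline

Section 2 contains the regeneration theorem and its consequences for geometric ergodicity. Section 3 describes the possible average-mixing times, and Section 4 treats mean estimation. Most proofs are in the appendix.

## 2 Regeneration at the average-mixing time

### 2.1 Under general ergodicity

An *$m$-splitting* consists of a function $a\colon\mathcal X\to[0,1]$ and a probability measure $\nu$ such that

$$P^m(x,\cdot)\ge a(x)\nu\quad\text{for all }x,\qquad \mu:=\pi(a)>0.$$

Given the path, toss independent coins $R_i\in\{0,1\}$. The success probability of $R_i$ is the density of $\pi(dx)a(x)\nu(dy)$ with respect to $\pi(dx)P^m(x,dy)$, evaluated at $(X_{(i-1)m},X_{im})$. Conditionally on $R_i=1$, the chain restarts from $\nu$ at time $im$, independently of the earlier coins and of the path up to time $(i-1)m$.

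Let $D$ be the number of failures among $R_1,R_2,\dots$ before the first success, and let $G(k)=\mathbb P(D>k)$. The *regeneration time* is $T=m(D+1)$.

**Definition 2.1 (Compounding).** Let $h\colon\{0,1,\dots\}\to[0,1)$ be nonincreasing. Let $W,W_1,W_2,\dots$ be i.i.d. in $\{0,1,\dots,\infty\}$ with $\mathbb P(W>k)=h(k)$, and let $N$ be the first index with $W_N=0$. Define

$$\mathcal Ch(k)=\mathbb P(W_1+\dots+W_N>k).$$

**Theorem 2.1 (Regeneration).** *The following statements hold.*

1. *If $\beta(s)<1/2$, there is a $2s$-splitting with $\mu\ge(1-2\beta(s))^2$.*
2. *Every $m$-splitting satisfies $G\le\mathcal Ch$, where $h(0)=1-\mu$ and*
$$h(k)=\min\{1-\mu,\ \alpha((k-1)m)/\mu\},\qquad k\ge1.$$
3. *Every $m$-splitting with $\mu>1/2$ satisfies*
$$\beta((3k+2)m)\le3\,\mathcal C(G/\mu)(k),\qquad k\ge0.$$

*Proof of the first statement.* Let $\kappa(x,y)\in[0,1]$ be the density, with respect to $\pi\otimes\pi$, of the minimum of the measures $\pi\otimes\pi$ and $\pi(dx)P^s(x,dy)$. After setting $\kappa(x,\cdot)=0$ for a null set of $x$, we have $P^s(x,dy)\ge\kappa(x,y)\pi(dy)$ for all $x$. The functions

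$$d(x)=1-\int\kappa(x,z)\pi(dz),\qquad d^*(y)=1-\int\kappa(z,y)\pi(dz)$$

both have mean $\beta(s)$. Since $uv\ge u+v-1$ on $[0,1]^2$,

$$\int\kappa(x,z)\kappa(z,y)\pi(dz)\ \ge\ (1-d(x)-d^*(y))_+\ \ge\ (1-2d(x))_+(1-2d^*(y))_+ .$$

The last step uses $4dd^*\le d+d^*$ on $[0,1/2]^2$. This is a rank-one minorant of $P^{2s}$, and each factor has mean at least $1-2\beta(s)$. ∎

This doubling argument is an averaged relative of the classical bound on separation by total variation. Kendall and Montana (2002) also use two steps to produce small sets. The other two statements come from one renewal identity, read in both directions (Lemma A.1).

To express the theorem in terms of time scales, let $t^{\rm reg}(\xi)=\min\{t:\mathbb P(T>t)\le\xi\}$. Define $\tau^{\rm reg}(\delta)$ from $t^{\rm reg}$ as $\tau^\sharp(\delta)$ was defined from $t^\sharp$.

**Corollary 2.1.** *Every splitting with $\mu\ge3/4$ satisfies*

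$$\tau^\sharp(16\delta)\le C\tau^{\rm reg}(\delta)\qquad\text{for all }0\le\delta\le1/100.$$

*The splitting obtained from $s=t^\sharp(1/16)$ has $\mu\ge3/4$ and satisfies*

$$\tau^{\rm reg}(16\delta)\le C\tau^\sharp(\delta)\qquad\text{for all }0\le\delta\le1/100.$$

In this sense, one explicit splitting is optimal at all confidence levels simultaneously.

### 2.2 Under geometric ergodicity

Consider the following three time scales. Each is infinite if no suitable $m$ exists.

- **Drift and minorization.** $\tau_{\rm drift}$ is the least $m\ge1$ for which there are a $\pi$-a.e. finite function $V\ge1$ and a probability measure $\nu$ with
$$P^mV\le\tfrac12V+2,\qquad P^m(x,\cdot)\ge\tfrac12\nu\ \text{ whenever }V(x)\le10.$$
- **Weighted contraction.** $\tau_{\rm norm}$ is the least $m\ge1$ for which there is $V\ge1$ with $\pi(V)\le4$ and $\|P^m(x,\cdot)-\pi\|_V\le V(x)/2$ for all $x$. Here $\|\lambda\|_V=\int V\,d|\lambda|$.
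- **Coding.** $\tau_{\rm code}$ is the least $m\ge1$ for which the chain has a finitary coding whose radius satisfies $\mathbb P(\rho>km)\le e^{-k}$ for all $k\ge1$.

A finitary coding is a realization $X_t=\varphi((\omega_{t+u})_{u\in\mathbb Z})$, with $\omega$ i.i.d., such that $\varphi(\omega)$ and $\rho(\omega)$ are unchanged when $\omega$ is modified outside $[-\rho(\omega),\rho(\omega)]$.

**Theorem 2.2 (One time scale).** *The quantities $\tau^\sharp$, $\tau_{\rm drift}$, $\tau_{\rm norm}$ and $\tau_{\rm code}$ are within universal constant factors of one another.*

Wolfer and Alquier (2024, Section 2.3.2) bound $t^\sharp$ by a Lyapunov method. Theorem 2.2 shows that, with a suitable $V$, this method always recovers $\tau^\sharp$ up to a universal constant. Since $\beta$ is invariant under time reversal, all four scales are also comparable to those of the reversed chain.

**Corollary 2.2 (McDiarmid's inequality).** *Suppose that changing the $t$-th coordinate changes the measurable function $F\colon\mathcal X^n\to\mathbb R$ by at most $c_t$. Then, for $x>0$,*

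$$\mathbb P\big(|F(X_1,\dots,X_n)-\mathbb EF|\ge x\big)\le2\exp\Big(-\frac{c\,x^2}{\tau^\sharp\sum_tc_t^2}\Big).$$

Up to the constant, this contains Paulin's inequality for stationary chains. It remains informative when $t_{\rm mix}=\infty$.

## 3 The possible average-mixing times

For general chains, the function $t^\sharp$ is essentially arbitrary.

**Proposition 3.1.** *Let $\bar t\colon(0,1]\to\mathbb N$ be nonincreasing and let $\varepsilon\in(0,1)$. There is a finite chain with $t^\sharp\le\bar t$ and $t^\sharp(\xi/32)>\bar t(\xi)/2$ for all $\xi\ge\varepsilon$.*

Reversibility imposes a rigid shape. Call $(A,B)$ *admissible* if both are finite nondecreasing functions on $[0,\infty)$, $A$ is convex with $A(0)=0$, and $B\ge1$ is concave.

**Theorem 3.1 (Reversible chains).**

1. *For every reversible chain there is an admissible pair such that*
$$\tfrac14(A+B)(q)\le t^\sharp(e^{-q})\le100\,(A+B)(q+3),\qquad q\ge6.$$
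2. *For every admissible pair and every $Q<\infty$ there is a finite reversible chain such that*
$$c\,(A+B)(q-C)\le t^\sharp(e^{-q})\le C\,(A+B)(q+C),\qquad C\le q\le Q.$$

The concave part behaves like a worst-case mixing time, in that $B(q)/q$ decreases. The convex part is the time needed for bounded observables to decorrelate, and $A(q)/q$ increases. Up to constants, the time spent per digit of precision can therefore fall and then rise, but it cannot rise and then fall.

## 4 Estimation of a mean from a single trajectory

Fix a nonincreasing $\bar t\colon(0,1]\to\mathbb N$ and consider all chains with $t^\sharp\le\bar t$. Given $f\colon\mathcal X\to[-1,1]$, we wish to estimate $\pi(f)$ within $\varepsilon$, with probability at least $1-\delta$.

Let $n_{\rm mean}(\varepsilon,\delta)$ be the least $n_0$ such that the sample mean achieves this for all $n\ge n_0$, all such chains and all $f$. Define $n_{\rm opt}(\varepsilon,\delta)$ in the same way for the best estimator, which may depend on $\mathcal X,f,\bar t,\varepsilon,\delta$. Put

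$$\bar v(\varepsilon)=\int_0^1\bar t(u\vee\varepsilon)\,du,\qquad \bar\tau(\varepsilon,\delta)=\sup_{\delta\le\xi\le1/e}\frac{\bar t(\varepsilon\xi)}{\log(1/\xi)},$$

$$N_{\rm mean}(\varepsilon,\delta)=\Big(\frac{\bar v(\varepsilon)}{\varepsilon^2}+\frac{\bar\tau(\varepsilon,\delta)}{\varepsilon}\Big)\log\frac1\delta,\qquad N_{\rm opt}(\varepsilon,\delta)=\Big(\frac{\bar v(\varepsilon)}{\varepsilon^2}+\bar\tau(1,\delta)\Big)\log\frac1\delta .$$

**Theorem 4.1 (Optimal trajectory lengths).** *For every $\bar t$, all $\varepsilon,\delta$ below a universal constant, and $\star\in\{{\rm mean},{\rm opt}\}$,*

$$c\,N_\star(C\varepsilon,C\delta)\le n_\star(\varepsilon,\delta)\le C\,N_\star(c\varepsilon,c\delta).$$

*The upper bound on $n_{\rm opt}$ is attained by the median of $\lceil C\log(1/\delta)\rceil$ block means, which requires no knowledge of $\bar t$.*

Medians of means were applied to mixing data by Lerasle and Oliveira (2011).

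**Example 4.1.** If $\bar t(\xi)=\lceil\tau\log(e/\xi)\rceil$ with $\tau\ge1$, both lengths have order $\tau\varepsilon^{-2}\log(1/\delta)$. If $\bar t(\xi)=\lceil\xi^{-1/b}\rceil$ with $b>1$, then up to constants depending on $b$,

$$n_{\rm mean}\asymp\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\delta^{-1/b}}{\varepsilon^{1+1/b}},\qquad n_{\rm opt}\asymp\frac{\log(1/\delta)}{\varepsilon^2}+\delta^{-1/b}.$$

The first expression is the familiar Fuk–Nagaev rate. The sufficient length in Wolfer and Alquier (2024, Lemma 2.1) has order $\delta^{-1/b}(\varepsilon^{-2}\log(1/\delta))^{1+1/b}$.

Under reversibility no envelope is needed, and two values of $t^\sharp$ suffice.

**Corollary 4.1.** *For a reversible chain and $\varepsilon,\delta$ as above, the sample mean is $\varepsilon$-accurate with probability at least $1-\delta$ whenever*

$$n\ge C\Big(\frac{t^\sharp(c\varepsilon)}{\varepsilon^2}\log\frac1\delta+\frac{t^\sharp(c\varepsilon\delta)}{\varepsilon}\Big).$$

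## 5 Conclusion

For a stationary Markov chain, passing from worst-case to average mixing preserves regeneration. In the exponential regime it also preserves drift, coding and Gaussian concentration, at the cost of universal constants. At other rates, its statistical cost is given by Theorem 4.1. Our probability bounds assume a stationary start, and we have not optimized the constants.

## Appendix A: Proofs

The operation $\mathcal C$ is monotone, and $h\le\mathcal Ch$. Conditioning on $W_1$ shows that $H=\mathcal Ch$ solves

$$H(k)=h(k)+\sum_{j=1}^k\mathbb P(W=j)H(k-j).\tag{2}$$

By induction, any sequence satisfying (2) with "$\le$" is at most $\mathcal Ch$.

**Lemma A.1.** *Let $(R_i)$ be a stationary renewal sequence with $\mu=\mathbb P(R_0=1)>0$. Define $D,G$ as in Section 2.1, and put $e_k=\mathbb P(R_k=1\mid R_0=1)-\mu$.*

1. *If $h$ is as in Definition 2.1 and $e_k\le h(k)$ for all $k\ge0$, then $G\le\mathcal Ch$.*
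2. *If $\mu>1/2$, then $|e_k|/\mu\le\mathcal C(G/\mu)(k)$.*

*Proof.* Decomposing $\{R_{k+1}=1\}$ according to the first success gives $\mu=\sum_{j\le k}\mathbb P(D=j)(\mu+e_{k-j})$. Equivalently,

$$\mu G(k)=\sum_{j=0}^k\mathbb P(D=j)\,e_{k-j}.\tag{3}$$

For the first claim, take $W$ independent of $D$. The right side of (3) is at most

$$\mathbb P(D+W>k)-G(k)=h(k)+\sum_{j=1}^k\mathbb P(W=j)G(k-j)-h(0)G(k).$$

Since $\mu+h(0)\ge\mu+e_0=1$, the sequence $G$ satisfies (2) with "$\le$".

For the second claim, isolate the term $j=0$ of (3), which is $\mu e_k$. This gives

$$\frac{|e_k|}\mu\le\frac{G(k)}\mu+\sum_{j=1}^k\frac{\mathbb P(D=j)}\mu\,\frac{|e_{k-j}|}\mu .$$

This is (2) with "$\le$" for $h=G/\mu$, and $G(0)/\mu<1$. ∎

**Lemma A.2.** *Let $L\in\mathbb N$ and $\theta\in[0,1]$. Suppose that $h(0)\le\eta\le1/2$ and $h(kL)\le\eta\theta^k+\delta$ for all $k\ge1$. Then*

$$\mathcal Ch(kL)\le\eta(\eta+\theta)^k+2\delta,\qquad k\ge0.$$

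*Proof.* Replacing $W$ by $\lceil W/L\rceil$, we may assume $L=1$. Take i.i.d. uniform variables $U_i$ with $\{W_i>k\}=\{U_i\le h(k)\}$. The variables $W_i'=W_i\mathbf 1\{U_i>\delta\}$ have tail $(h(k)-\delta)_+\le\eta\theta^k$.

The two stopped sums agree unless $U_i\le\delta$ for some $i\le N$. This has probability at most $\delta\,\mathbb EN\le2\delta$. By lack of memory, compounding the tail $\eta\theta^k$ gives exactly $\eta(\theta+(1-\theta)\eta)^k$. ∎

### A.1 Proof of Theorem 2.1

The coins of a splitting form a stationary renewal sequence, with $\mu+e_k=\nu P^{(k-1)m}a$ for $k\ge1$. Since $\pi=\pi P^m\ge\mu\nu$, we can write $\mu\nu=g\pi$ with $0\le g\le1$. Therefore

$$\mu|e_k|=|\operatorname{Cov}(g(X_0),a(X_{(k-1)m}))|\le\alpha((k-1)m).\tag{4}$$

Also $e_k\le1-\mu$. The second statement now follows from Lemma A.1.

For the third, let $K=P^m-a\otimes\nu$ and $M=3k+2$. For $i,j\le k$, consider the event that the first success among $R_1,\dots,R_M$ is at $i+1$ and the last is at $M-j$. On this event, $(X_0,X_{Mm})$ has the sub-probability law

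$$\pi(dx)\,K^ia(x)\ (\mu+e_{M-1-i-j})\ \nu K^j(dy).$$

Define $\lambda(dx)=\pi(dx)\sum_{i\le k}K^ia(x)$ and $\lambda'=\mu\sum_{j\le k}\nu K^j$. These are the laws of $X_0$ restricted to the event of a success among the next, respectively the previous, $k+1$ coins. Both are therefore at most $\pi$ and have mass $1-G(k)$.

Put $\bar e=\sup_{l>k}|e_l|/\mu$. Summing over $i,j$ shows that $(1-\bar e)_+\lambda\otimes\lambda'$ lies below both $\pi\otimes\pi$ and the law of $(X_0,X_{Mm})$. Hence

$$\beta((3k+2)m)\le2G(k)+\sup_{l>k}|e_l|/\mu .\tag{5}$$

By Lemma A.1, the right side is at most $3\,\mathcal C(G/\mu)(k)$. ∎

We record a consequence for later use.

**Lemma A.3.** *Suppose that $\beta(s)\le\epsilon\le e^{-6}$ and $\alpha(ks)\le\epsilon^k+\delta$ for all $k\ge1$. Put $\theta=2\sqrt\epsilon$. The $2s$-splitting of Theorem 2.1 satisfies*

$$G(k)\le\theta(2\theta)^k+4\delta\quad(k\ge0),\qquad \beta(10ks)\le(2\theta)^k+10\delta\quad(k\ge1).$$

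*Proof.* We have $1-\mu\le\theta^2$ and $\mu^2\ge1/2$. Thus $h(0),h(1)\le\theta^2$. For $k\ge2$ we have $h(k)\le2\epsilon^{2k-2}+2\delta\le\theta^{k+1}+2\delta$. Lemma A.2 with $\eta=\theta$ bounds $G$. By (4) and (5),

$$\beta(10ks)\le(2\theta)^{k+1}+2\epsilon^{2k}+10\delta\le(2\theta)^k+10\delta .\qquad∎$$

### A.2 Proof of Corollary 2.1

We apply Lemma A.2 twice with $\eta=\theta=1/3$, using $\frac43e^{-3k}\le3^{-k-1}$ for $k\ge1$.

For the first claim, let $\sigma=\tau^{\rm reg}(\delta)\ge m$ and $L=\lceil3\sigma/m\rceil$. Then $G(0)/\mu\le1/3$. As in (1), $G(kL)\le e^{-3k}+\delta$. The third statement of Theorem 2.1 gives

$$\beta((3kL+2)m)\le(2/3)^k+8\delta .$$

For the second claim, let $\sigma=\tau^\sharp(\delta)$. Here $\mu\ge(7/8)^2$ and $m=2s\le6\sigma$. Take $L=1+\lceil3\sigma/m\rceil$. By (1), $h(kL)\le\frac43(e^{-3k}+\delta)$, and so

$$\mathbb P(T>(kL+1)m)=G(kL)\le(2/3)^k+3\delta .$$

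In both cases $Lm\le C\sigma$. For $\xi\ge16\delta$, take $k=\lceil3\log(2/\xi)\rceil$. ∎

### A.3 Proof of Theorem 2.2

**From average mixing to drift.** Let $s=\lceil11\tau^\sharp\rceil$ and $m=2s$. By (1), Lemma A.3 applies with $\epsilon=e^{-11}$, $\delta=0$ and $\theta<1/100$. With $K=P^m-a\otimes\nu$, define

$$V=1+19\sum_{k\ge0}20^kK^{k+1}1 .$$

Since $\pi(K^{k+1}1)=G(k)$, we have $\pi(V)\le1+19\theta/(1-40\theta)\le3/2$. Hence $\nu(V)\le\pi(V)/\mu\le2$. From $K1=1-a$ we get $V=a+20KV$, so

$$P^mV=KV+a\,\nu(V)\le V/20+2 .$$

Finally $V\ge1+19(1-a)$, so $a\ge1/2$ on $\{V\le10\}$. Thus $\tau_{\rm drift}\le C\tau^\sharp$.

**From drift to contraction.** We use Harris' theorem in the form of Hairer and Mattingly (2011, Theorems 1.2 and 1.3). Suppose a kernel $Q$ satisfies $QV\le\lambda V+b$ with $\lambda<1$, and $Q(x,\cdot)\ge\epsilon\nu$ on $\{V\le R\}$, where $R>2b/(1-\lambda)$. Then $Q^j$ converges geometrically to its invariant law in the operator norm weighted by $1+V$, with constants depending only on $\lambda,b,\epsilon,R$.

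Apply this to $P^m$ on the absorbing set $\{V<\infty\}$, with $m=\tau_{\rm drift}$. The four parameters are numerical, so $\|P^{jm}(x,\cdot)-\pi\|_V\le V(x)/2$ for a universal $j$. Moreover, Jensen's inequality gives $\pi(V\wedge M)\le\pi((2^{-k}V+4)\wedge M)$. Letting $k$ and then $M$ tend to infinity yields $\pi(V)\le4$. Thus $\tau_{\rm norm}\le C\tau_{\rm drift}$.

**Back to average mixing.** For $m=\tau_{\rm norm}$, sub-multiplicativity of the operator norm gives $\beta(km)\le2^{1-k}$. Hence $\tau^\sharp\le C\tau_{\rm norm}$.

For $m=\tau_{\rm code}$, replace $X_t$ by a fixed state when its coding radius exceeds $km$. The modified variables at times $0$ and $2km+1$ are independent, so $\beta(2km+1)\le4e^{-k}$. Hence $\tau^\sharp\le C\tau_{\rm code}$.

**From average mixing to coding.** Following Angel and Spinka (2021), we thin the regenerations so that their hazard rate is bounded below. Here the bound must be universal and valid at every age.

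Take the splitting of the first step, and scale $a$ down so that $\mu=1/2$. Fix *markers* $(t_i)_{i\in\mathbb Z}$ with $t_{i+1}-t_i\ge2m$, and toss the coin $R_i$ on the window $[t_i,t_i+m]$. As in (4), for $i<j$,

$$\mathbb P(R_j=1\mid R_i=1)=\tfrac12+e_{ij},\qquad|e_{ij}|\le2\beta((j-i)m)\le100^{-(j-i)} .$$

In particular the coins obey the weak law of large numbers, so successes occur infinitely often in both directions.

Fix $i$, and let $g_k=\mathbb P(R_{i+1}=\dots=R_k=0\mid R_i=1)$, with $g_i=1$. Decomposing according to the first success after $i$ gives

$$g_{k-1}-g_k=\tfrac12g_{k-1}+e_{ik}-\sum_{i<j<k}(g_{j-1}-g_j)e_{jk}.\tag{6}$$

We claim that the hazard $H_{ik}=1-g_k/g_{k-1}$ lies in $[1/4,3/4]$. Suppose this holds for all indices below $k$. Then $g_{j-1}\le4^{k-j}g_{k-1}$ and $1\le4^{k-i}g_{k-1}$. The error terms in (6) therefore total at most $g_{k-1}\sum_{l\ge1}25^{-l}=g_{k-1}/24$, which proves the claim by induction.

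The coins can thus be generated from i.i.d. uniforms $U_k$. Set $R_k=\mathbf 1\{U_k\le H_{ik}\}$, where $i$ is the last success before $k$. Call a marker *forced* if $U_k\le1/4$. A forced marker is a success whatever the past, so each coin is determined by the markers and uniforms back to the last forced marker.

Given the coins, the segments $X_{[t_i+m,\,t_j]}$ between consecutive successes $i<j$ are independent. The law of each depends only on the relative positions of $t_i,\dots,t_j$. Given these segments, the interiors of the successful windows are independent bridges of the chain. Sample each segment and bridge from an extra uniform attached to its initial marker.

It remains to choose the markers in a shift-invariant way. Take a further i.i.d. uniform sequence $\omega'$, and declare $t$ a marker if $\omega'_t$ is the strict maximum of $\omega'$ on $[t-2m,t+2m]$. Given the markers, the construction produces the stationary chain.

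The value $X_t$ is determined by the data from the second forced marker at or before $t$ to the first forced marker after $t$, together with a margin of $2m$ on each side. Consider an interval of $6m$ sites. With probability $1/12$, the maximum of $\omega'$ on it lies in the middle third and carries a uniform below $1/4$. That site is then a forced marker. These events are independent for disjoint intervals. Hence $\mathbb P(\rho>r)\le Ce^{-cr/m}$, and $\tau_{\rm code}\le C\tau^\sharp$. ∎

### A.4 Proof of Corollary 2.2

The passage from finitary coding to concentration is that of Chazottes, Gallo and Takahashi (2026). We apply it to blocks, to obtain a linear dependence on the time scale.

We need Marton's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 8.6). If a function $\Phi$ of finitely many independent variables satisfies $\Phi(y)-\Phi(x)\le\sum_jL_j(x)\mathbf 1\{x_j\ne y_j\}$ with $L_j\ge0$, then

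$$\log\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le\frac{\lambda^2}2\sum_j\mathbb EL_j^2,\qquad\lambda>0 .$$

Let $m=\tau_{\rm code}$, and let $\rho_t$ be the coding radius at $t$. Replace $X_t$ by a fixed state when $\rho_t>M$, so that $F$ depends on finitely many coordinates of $\omega$. Group these coordinates into intervals $I_j$ of length $m$. Both $F$ and $-F$ satisfy the hypothesis with

$$L_j=\sum_tc_t\mathbf 1\{\rho_t\wedge M\ge\operatorname{dist}(t,I_j)\}.$$

Put $w_{tj}=\exp\big(\frac12-\frac{\operatorname{dist}(t,I_j)}{2m}\big)$. Then $\|L_j\|_2\le\sum_tc_tw_{tj}$, while $\sum_tw_{tj}\le Cm$ and $\sum_jw_{tj}\le C$. By Cauchy–Schwarz, $\sum_j\mathbb EL_j^2\le Cm\sum_tc_t^2$. Let $M\to\infty$, and apply Chernoff's bound and Theorem 2.2. ∎

### A.5 Proof of Theorem 3.1

Write $\phi(q)=t^\sharp(e^{-q})$.

**First statement.** For real $t\ge0$, let

$$\gamma(t)=\sup_{0\le f\le1}\langle f-\pi f,\ |P|^t(f-\pi f)\rangle_\pi .$$

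By the spectral theorem and Hölder's inequality, $\gamma$ is nonincreasing and log-convex. For integer $t$, Cauchy–Schwarz gives $\alpha(t)\le\gamma(t)$, and clearly $\gamma(2t)\le\alpha(2t)$. Define

$$A(q)=\inf\{t\ge0:\gamma(t)\le e^{-q}\},\qquad B(q)=\inf_{r\ge6}\phi(r)(1+q/r).$$

Log-convexity of $\gamma$ makes $A$ convex, and the pair is admissible. For $q\ge6$ we have $A(q)\le\phi(q)+1$ and $B(q)\le2\phi(q)$. This is the lower bound.

For the upper bound, fix $q\ge9$ and choose $r\ge6$ with $\phi(r)(1+q/r)\le2B(q)$. If $r\ge q$, then $\phi(q-3)\le\phi(r)\le2B(q)$. Otherwise, set

$$s=\max\{\phi(r),\ \lfloor A(q)r/q\rfloor+1\}.$$

When $kr\le q$, convexity gives $A(kr)\le krA(q)/q<ks$. When $kr>q$, we have $A(q)<ks$. Hence $\alpha(ks)\le e^{-kr}+e^{-q}$ for all $k\ge1$.

Apply Lemma A.3 with $\epsilon=e^{-r}$, $\delta=e^{-q}$ and $k=\lceil4q/r\rceil\le5q/r$. Since $2\theta\le e^{-r/4}$, we obtain $\beta(10ks)\le11e^{-q}$. Therefore

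$$\phi(q-3)\le50sq/r\le50\big(A(q)+\phi(r)q/r\big)\le100(A+B)(q).$$

**Second statement.** A product of independent reversible chains is reversible. Its coefficient $\beta$ lies between the maximum and the sum of those of the factors. It therefore suffices to realize $A$ and $B$ separately. Let $J=\lceil Q\rceil+3$.

*The convex part.* As in Bradley (2024), we use two-state factors. For $1\le j\le J$, let $L_j=\inf_{x>j}A(x)/(x-j)$. The $j$-th factor has stationary masses $e^{-j}$ and $1-e^{-j}$, and second eigenvalue $e^{-1/L_j}$, read as zero if $L_j=0$. Its coefficient is

$$\beta_j(t)=2(1-e^{-j})\,e^{-j-t/L_j}.$$

If $t\ge\max\{1,2A(q)\}$, then $\sum_j\beta_j(t)\le2\sum_je^{-q-|q-j|}\le7e^{-q}$.

Conversely, let $q\le Q$ with $A(q)>0$. A supporting line of $A$ at $q$ has slope $\sigma>0$ and vanishes at some $x\in[0,q)$. For $j=\lfloor x\rfloor+1$ we have $L_j\ge\sigma$. Hence $\beta_j(t)\ge e^{-q-1}$ for $t\le A(q)=\sigma(q-x)$. The product of these factors thus satisfies

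$$A(q-2)\le\phi(q)\le2A(q+2)+1,\qquad 2\le q\le Q+1.$$

*The concave part.* The function $\psi(q)=q/B(q)$ is nondecreasing, and $\psi(q)/q$ is nonincreasing. Therefore $\tilde\psi(q)=\inf_{r>0}\psi(r)(1+q/r)$ is concave, nondecreasing, and between $\psi$ and $2\psi$. Taking second differences gives weights $b_r\ge0$ with

$$\tilde\psi(q)=\sum_{r=1}^Jb_r\min\{q,r\},\qquad q=0,1,\dots,J.$$

Let $M$ be a large multiple of $J!$. For each $r\le J$, choose a multiset $S_r$ of $2^{M/r}$ elements of $\mathbb F_2^M$ whose uniform law has all nontrivial Fourier coefficients at most $2^{-M/(4r)}$ in absolute value. A random multiset works, by Hoeffding's inequality and a union bound (compare Alon and Roichman, 1994).

One step of the chain adds, for each $r$, a Poisson$(rb_r)$ number of independent uniform elements of $S_r$. This walk is symmetric. Let $n_r$ be the number of elements of $S_r$ used in $t$ steps, and put $Z_t=\sum_rn_r/r$.

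Given the counts, the increment is supported on at most $2^{MZ_t}$ points. Only finitely many count vectors have $Z_t<1$, so their supports together have size $o(2^M)$. If instead $Z_t\ge3$, Parseval's identity bounds the conditional distance to uniformity by $2^{-M/4}$. As $M\to\infty$, we obtain

$$\mathbb P(Z_t<1)-o(1)\le\beta(t)\le\mathbb P(Z_t<3)+o(1).$$

For integers $2\le q\le J$,

$$\mathbb Ee^{-qZ_t}=\exp\Big(-t\sum_rrb_r(1-e^{-q/r})\Big)\in\big[e^{-2t\psi(q)},\,e^{-t\psi(q)/2}\big].$$

If $t\ge10B(q)$, Markov's inequality gives $\mathbb P(Z_t<3)\le e^{-2q}$. If $t\le B(q)/4$, then $\mathbb P(Z_t<1)\ge e^{-q/2}-e^{-q}>e^{-q}$. For large $M$, we conclude that $B(q)/4\le\phi(q)\le11B(q)$ at these integers. Monotonicity handles the remaining $q$. ∎

### A.6 Proof of Theorem 4.1: upper bounds

**The sample mean.** Let $\eta,\delta\le1/100$, and set

$$p=\lceil\log(1/\delta)\rceil,\qquad s=\lceil\bar v(\eta)/\eta+3\bar\tau(\eta,\delta)\rceil,\qquad m=2s .$$

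We show that for $n\ge8sp/\eta$, the error exceeds $C\eta$ with probability at most $C\delta$. Rescaling $\eta$ and $\delta$ then proves the claim.

As in (1), $\beta(ks)\le\eta\max\{e^{-3k},\delta\}$ for $k\ge1$. Take the $m$-splitting of Theorem 2.1, and define

$$Y_i=\frac1{2m}\sum_{t=(2i-2)m+1}^{(2i-1)m}(f(X_t)-\pi f)\in[-1,1],\qquad R_i'=R_{2i}.$$

Since $\beta(j)>u$ implies $\bar t(u)>j$, we have $\sum_{j<m}\beta(j)\le\bar v(\eta)+m\eta$. Covariances of $f$ at lag $j$ are at most $4\beta(j)$, so $\mathbb EY_i^2\le3\eta$.

The renewal sequence $R'$ has $1-\mu\le\eta$, and $e_k\le\eta e^{-3k}+2\eta\delta$ by (4). By Lemmas A.1 and A.2, its waiting tail satisfies

$$G'(k)\le\eta e^{-k}+4\eta\delta .\tag{7}$$

Lemma A.1 also gives $G'(k)\to0$, because $\beta(t)\to0$.

Cut the index set after every $i$ with $R_i'=1$. The variables $Y_i$ avoid the interiors of the even windows, so the resulting tours are i.i.d. after the first cut. Let $\ell$ be the length of a typical tour, and let $Z$ be the sum of the $Y_i$ over it. Kac's cycle formula gives $\mathbb EZ=0$.

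Call a tour *long* if $\ell>2p+2$. An index in a long tour either begins, or immediately follows, a run of $p+1$ failures. By the cycle formula and (7),

$$\mu\,\mathbb E[\ell;\text{long}]=\mathbb P(\text{a given index is in a long tour})\le2G'(p)\le10\eta\delta .\tag{8}$$

Let $M=\lfloor n/(2m)\rfloor\ge p/\eta$. We split $Y_1+\dots+Y_M$ into three parts.

1. By (8) and Markov's inequality, the indices in long tours contribute at most $M\eta$, except with probability $10\delta$.
2. Short tours containing $1$ or $M$ contribute at most $4p+4\le8M\eta$.
3. The rest is a partial sum of at most $M$ i.i.d. copies of $\zeta=Z\mathbf 1\{\ell\le2p+2\}$.

By (8), $|\mathbb E\zeta|\le\eta$. Next, $\mathbb E[Z^2;\ell=1]\le3\eta/\mu$. For $2\le k\le2p+2$, inequality (7) gives

$$\mathbb P(\ell=k)\le G'(k-2)/\mu\le C\eta e^{-k/2}.$$

Since $|Z|\le\ell$, it follows that $\mathbb E[\zeta^2e^{|\zeta|/8}]\le C\eta$, and so $\mathbb Ee^{\pm\zeta/8}\le e^{C\eta}$. By the maximal inequality for nonnegative supermartingales, the third part is at most $CM\eta$ in absolute value, except with probability $2e^{-M\eta}\le2\delta$.

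The sum over the even windows has the same law, by stationarity. Fewer than $2m$ terms remain, and they contribute at most $4m\le n\eta$ to the unnormalized sum. This proves the bound on $n_{\rm mean}$.

**The median of means.** Fix a small universal $\epsilon_0<1/4$. Since $\bar v(u)\ge u\,\bar t(u)$, the bound just proved gives $n_{\rm mean}(\varepsilon,\epsilon_0)\le C\bar v(c\varepsilon)/\varepsilon^2$. Use blocks of any length

$$\ell\ge\max\{n_{\rm mean}(\varepsilon,\epsilon_0),\ \bar\tau(1,c'\delta)\},$$

where $c'$ is a sufficiently small universal constant.

The blocks form a stationary Markov chain with average-mixing time at most $2+\bar t(\xi)/\ell$. For $\xi\ge c'\delta$, this is at most $C\log(e/\xi)$. For the block chain, we therefore have $n_{\rm mean}(\epsilon_0,\delta)\le C\log(1/\delta)$.

Apply this to the indicator that a block mean errs by more than $\varepsilon$, whose expectation is at most $\epsilon_0$. With probability at least $1-\delta$, fewer than half of $\lceil C\log(1/\delta)\rceil$ blocks err. Their median is then $\varepsilon$-accurate. ∎

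### A.7 Proofs of Proposition 3.1 and the lower bounds in Theorem 4.1

**Window chains.** Take finitely many weights $w_\ell\ge0$ with $\sum_\ell w_\ell\le1/4$. Let $\omega_{i,\ell}\in\{0,\pm1\}$ be independent *marks*, identically distributed in $i$ and nonzero with probability $w_\ell/\ell$. The mark $(i,\ell)$ is *alive* at times $i,\dots,i+\ell-1$. The list $X_t=(\omega_{t-j,\ell})_{0\le j<\ell}$ of marks alive at time $t$ is a finite stationary Markov chain.

Resampling, in $X_s$, the marks shared with $X_0$ makes the two independent. Hence

$$\beta(s)\le2\sum_{\ell>s}w_\ell .$$

It follows that $t^\sharp\le\bar t$ for each of the following choices, where $u\in(0,1]$.

- **(a)** $w_\ell=\frac14\operatorname{Leb}\{x\in(0,1):\bar t(x\vee u)=\ell\}$.
- **(b)** There is a single length $L=\bar t(u)$, and $w_L=u/4$.

**Proposition 3.1.** Use (a) with $u=\varepsilon$. Let $\xi\ge\varepsilon$ and $s\le\bar t(\xi)/2$. The expected number of nonzero marks shared by $X_0$ and $X_s$ lies in $[\xi/8,1/4]$. The event that there is at least one has probability $z\in[\xi/16,1/4]$. Each of $X_0$ and $X_s$ determines this event, so $\beta(s)\ge z(1-z)>\xi/32$.

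**The variance term.** Use (a) with $u=16\varepsilon$. Put $w=\sum_\ell\ell w_\ell=\bar v(u)/4$ and $\lambda=2\varepsilon/w$. All lengths are at most $L=\bar t(u)\le\bar v(u)/u$, so $\lambda L\le1/2$.

Consider the two chains in which a nonzero mark of length $\ell$ has mean $+\lambda\ell$ and $-\lambda\ell$, respectively. Let $f$ be the value of the nonzero mark alive if there is exactly one, and $0$ otherwise. The two stationary means are opposite, with absolute value at least $\frac34\lambda w>\varepsilon$. The Kullback–Leibler divergence between the two paths is at most

$$\sum_\ell(n+\ell)\,\frac{w_\ell}\ell\,3(\lambda\ell)^2\le\frac{12n\varepsilon^2}w+3\varepsilon .$$

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\rm KL}$. Hence

$$n_{\rm mean}\ge n_{\rm opt}\ge c\,\bar v(16\varepsilon)\,\varepsilon^{-2}\log(1/\delta).$$

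**The second term of $N_{\rm opt}$.** Use (b) with $u=\xi\in[64\delta,1/e]$. Make two versions of the chain, in which the all-zero state is renamed $+$ and $-$, respectively. Let $f(\pm)=\pm1$, and let $f=0$ elsewhere. The two means differ by at least $3/2$. The two path laws agree on the event that the all-zero state is not visited.

Put $l=\lceil L/2\rceil$. Any $l$ starting sites carry a nonzero mark with probability at least $1-e^{-\xi/8}\ge\xi/16$. A mark starting in $[(j-1)l+2,\,jl+1]$ is alive throughout $[jl+1,(j+1)l]$. So the all-zero state is avoided at times $1,\dots,kl$ with probability at least $(\xi/16)^k$.

For $k=\lfloor\log(1/(4\delta))/\log(16/\xi)\rfloor\ge1$, this probability is at least $4\delta$. Hence

$$n_{\rm opt}>kl\ge c\,\frac{\bar t(\xi)}{\log(1/\xi)}\log\frac1\delta .$$

**The second term of $N_{\rm mean}$.** Use (b) with $u=128\varepsilon\xi$, where $\xi\in[\delta,1/16]$. Let $f$ indicate that a nonzero mark is alive, so that $\pi f\le2\varepsilon$. Put

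$$g=\lfloor1/(4\varepsilon)\rfloor,\qquad k=\lfloor\log(1/\delta)/\log(1/\xi)\rfloor,\qquad n=kgL .$$

Divide $[1,n]$ into $k$ segments of length $gL$. Independently, each contains the whole life of a nonzero mark with probability at least

$$1-e^{-32(g-1)\varepsilon\xi}\ge1-e^{-4\xi}>\xi .$$

With probability greater than $\xi^k\ge\delta$, the sample mean is therefore at least $1/g\ge4\varepsilon$. Hence

$$n_{\rm mean}>kgL\ge\frac c\varepsilon\,\frac{\bar t(128\varepsilon\xi)}{\log(1/\xi)}\log\frac1\delta .$$

The range $\xi\in[1/16,1/e]$ is covered by the value $\xi=1/16$, at the cost of a constant. Taking suprema over $\xi$ completes the proof. ∎

### A.8 Proof of Corollary 4.1

Take $\bar t=t^\sharp$, $q=3+\log(1/\varepsilon)$ and $p=\log(1/\delta)$. Let $(A,B)$ be the pair given by Theorem 3.1. For $1\le x\le p$, convexity and concavity give

$$A(q+x)\le A(q)+\frac xpA(q+p),\qquad B(q+x)\le2xB(q).$$

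Using both inequalities in the first statement of Theorem 3.1, we obtain

$$\bar\tau(\varepsilon,\delta)\le C\Big(t^\sharp(e^{-3}\varepsilon)+\frac{t^\sharp(e^{-3}\varepsilon\delta)}{\log(1/\delta)}\Big).$$

Insert this bound and $\bar v(\varepsilon)\le t^\sharp(\varepsilon)$ into Theorem 4.1. ∎
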